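# Convex Optimal Control Problems with Subanalytic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Autonomous convex problems of Bolza in $\mathbb R^n$ with a finite, subanalytic, possibly nonsmooth Hamiltonian are studied under standard growth conditions. Finitely many convex analytic state constraints with a strictly feasible point are allowed, with no restriction on their order. Unless some fixed-endpoint problem has an infinite-dimensional set of solutions, every arc satisfying the Hamiltonian optimality conditions is shown to be real analytic outside a closed countable set of times, whose $2n$th derived set is empty. The optimality conditions hold for all optimal arcs when the terminal cost is finite and a strictly feasible arc of finite cost exists. No genericity is assumed. In the other direction, for every $k$ a linear-quadratic problem in dimension $2k+4$, with bounded controls and no control cost, is constructed whose unique optimal arc has a singular set with nonempty $k$th derived set. The regularity proof combines monotonicity of convex Hamiltonian dynamics with Hardt's triviality theorem and the Borsuk–Ulam theorem.

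**Key words.** optimal control, convex problem of Bolza, nonsmooth Hamiltonian, state constraints, chattering, Fuller phenomenon, subanalytic sets

**AMS subject classifications.** 49N60, 49K15, 49N10, 32B20

## 1. Introduction.

Let $L:\mathbb R^{2n}\to\overline{\mathbb R}$ and $g:\mathbb R^n\to\overline{\mathbb R}$ be convex, and let $C=\{x\mid c_i(x)\le0,\ i=1,\dots,m\}$ with each $c_i$ convex. We are interested in the regularity, in time, of absolutely continuous solutions to

$$\mathcal P(\tau,\xi):\quad\text{minimize }\int_\tau^T L(x(t),\dot x(t))\,dt+g(x(T))\quad\text{subject to } x(\tau)=\xi,\ x(t)\in C. \tag{1}$$

They are governed by the Hamiltonian

$$H(x,y)=\sup_v\{y\cdot v-L(x,v)\}. \tag{2}$$

Goebel [9] showed that many problems with control constraints and nonsmooth penalties have a piecewise linear-quadratic $H$ with Lipschitz gradient. He also showed that, unlike in discrete time, the piecewise linear-quadratic structure is not passed on to the value function. Optimal arcs of these problems nevertheless consist of finitely many analytic pieces, by the non-Zeno theorems of Camlibel, Pang, and Shen [5] and Shen [19].

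Finiteness is lost when $H$ is nonsmooth or a state constraint is present. In Fuller's problem [8], to minimize $\int x^2$ subject to $|\ddot x|\le1$, the switchings accumulate. Robbins [12] found an accumulation of contacts with a third-order state constraint. Zelikin and Borisov [22] developed a theory of such chattering, and Zelikin, Lokutsievskii, and Hildebrand [23] found a chaotic optimal synthesis in Fuller's problem with controls in a triangle. The basic examples are all convex and semialgebraic. This leads to the question of how bad an optimal arc can be. Can its singular times form a Cantor set, or have positive measure?

The question is an old one in nonlinear control; see Agrachev [1]. For analytic single-input control-affine systems, Sussmann [21] showed that an optimal control can be chosen analytic on an open dense set of times. That leaves both possibilities open. Countability, with finitely many levels of accumulation, was proved for *generic* control-affine systems: by Boarotto and Sigalotti [4] for one input, and by Boarotto, Chitour, and Sigalotti [3] for an even number of inputs ranging over a ball. These theorems do not treat state constraints, and need not apply to a given system, such as one with linear dynamics and quadratic cost.

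Section 2 gives an answer for convex problems with $H$ subanalytic and $c_i$ analytic. For arcs satisfying the Hamiltonian optimality conditions, the only obstruction to regularity is an infinite-dimensional failure of uniqueness. In its absence the singular times are countable, and passing to accumulation points $2n$ times leaves nothing. There is no condition on the number of controls, on the order of singular arcs or constraints, or on linear independence of the constraints. We know of no earlier result of this kind even for the linear-quadratic regulator with arbitrary polyhedral control and state constraints.

The proof is in section 3. We stratify the phase space so that each stratum is either transversal to the Hamiltonian dynamics or filled by analytic Hamiltonian trajectories. This step is in the spirit of Sussmann [20, 21]. The difficulty is that trajectories are not determined by their initial points, so one of them might leave a stratum of the second kind and return infinitely often. To exclude this we use Rockafellar's observation [14], also central to [9], that $(x-x')\cdot(y-y')$ is nondecreasing along any two trajectories. The form is indefinite and gives no estimate of distance. It is symmetric in the two trajectories, however, and a topological argument shows that this suffices.

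Section 4 shows that accumulations of every finite order occur, already with linear dynamics, quadratic cost, and controls in a box. The largest possible order therefore grows linearly with $n$. Two lemmas from subanalytic geometry are proved in section 5.

## 2. Extremals and their singular times.

The following conditions are in force throughout. The first is the framework of Rockafellar and Wolenski [18], adopted in [9].

*Assumption* 2.1 (basic assumptions).

(A1) $L$ is proper, l.s.c., and convex. There are constants $\alpha_0,\alpha_1,\alpha_2$ and a proper nondecreasing $\theta$ on $[0,\infty)$, with $\theta(r)/r\to\infty$, such that each $x$ admits $v$ with $L(x,v)<\infty$ and $|v|\le\alpha_0(1+|x|)$, and
$$L(x,v)\ge\theta(\max\{0,|v|-\alpha_1|x|\})-\alpha_2|x|\quad\text{for all }x,v.$$

(A2) The graph of $H$ is subanalytic.

(A3) The functions $c_i:\mathbb R^n\to\mathbb R$ are convex and real analytic, and all are negative at some point $x^\circ$. The case $m=0$, $C=\mathbb R^n$, is allowed.

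By (A1), $H$ is finite, concave in $x$, and convex in $y$. Condition (A2) holds whenever $L$ is semialgebraic. By (A3), the normal cone $N_C(x)$ is generated by the gradients of the active constraints; it is empty for $x\notin C$.

For $z=(x,y)$ put

$$F_0(z)=\partial_yH(x,y)\times\partial_x(-H)(x,y),\qquad F(z)=F_0(z)+\big(\{0\}\times N_C(x)\big).$$

The mapping $F_0$ is locally bounded, with closed graph and nonempty convex values. Moreover, $(v,w)\in F_0(x,y)$ if and only if $(w,y)\in\partial L(x,v)$; see [13, sections 35 and 37]. Let $L_C(x,v)$ equal $L(x,v)$ for $x\in C$ and $+\infty$ otherwise. Since $\operatorname{dom}L$ projects onto $\mathbb R^n$ and $C$ has interior, the sum rule [13, Theorem 23.8] gives

$$(v,w)\in F(x,y)\iff(w,y)\in\partial L_C(x,v). \tag{3}$$

An *extremal* on $[a,b]$ is a pair $z=(x,y)$, with $x:[a,b]\to C$ absolutely continuous and $y$ right-continuous and of bounded variation, such that

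$$dy=w\,dt+d\nu,\qquad(\dot x,w)\in F_0(x,y)\ \text{ a.e.},\qquad\frac{d\nu}{d|\nu|}(t)\in N_C(x(t))\ \ |\nu|\text{-a.e.} \tag{4}$$

for some measurable $w$ and some vector measure $\nu$. These are the Hamiltonian conditions of [14, 16]. We call $x$ an *extremal arc*. It is Lipschitz continuous, because $z$ is bounded. Integrating the subgradient inequality shows that it minimizes $\int_a^bL_C(x,\dot x)\,dt$ among arcs with the same endpoints. We refer to this minimization as a *fixed-endpoint problem*.

The *singular set* $\Sigma$ of an arc $x$ consists of those $t\in(a,b)$ that have no neighborhood on which $x$ is real analytic. Let $\Sigma^{(0)}=\Sigma$, and let $\Sigma^{(j+1)}$ be the set of accumulation points of $\Sigma^{(j)}$ in $[a,b]$.

**THEOREM 2.2** (countability of singular times). *Under Assumption 2.1, exactly one of the following holds.*

(a) *Every extremal arc has $\Sigma^{(2n)}=\emptyset$. In particular, it is real analytic outside a closed countable set.*

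(b) *Some fixed-endpoint problem has an infinite-dimensional set of solutions, one of which is an extremal arc that is nowhere analytic.*

*In particular,* (a) *holds if every fixed-endpoint problem with finite value has at most one solution.*

Case (b) cannot be omitted. If $L$ is the indicator of $|v|\le1$, every arc in $C$ with $|\dot x|\le1$ is extremal, with $y=0$. We make no claim about the existence of a regular minimizer in case (b).

The passage from optimal arcs to extremals is standard, and we include it for completeness.

**PROPOSITION 2.3** (optimal arcs are extremal). *Suppose that $g$ is finite and convex, and that some arc of finite cost in $\mathcal P(\tau,\xi)$ satisfies $c_i(x(t))<0$ for all $i$ and $t$. Then every optimal arc for $\mathcal P(\tau,\xi)$ is extremal.*

*Proof.* Let $\bar x$ be optimal, and let $J$ denote the cost in (1). Apply the convex multiplier rule [11, section 8.3] to the constraints, viewed in the space of continuous functions. It gives finite measures $\mu_i\ge0$, carried by $\{t\mid c_i(\bar x(t))=0\}$, such that $\bar x$ minimizes $J(x)+\sum_i\int c_i(x)\,d\mu_i$ subject only to $x(\tau)=\xi$.

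As $J$ is convex, $\bar x$ also minimizes $J(x)+\int x\cdot d\nu$, where $d\nu=\sum_i\nabla c_i(\bar x)\,d\mu_i$. Put $p(t)=\nu([\tau,t])$. Integration by parts turns this into a problem of Bolza with Lagrangian $L(x,v)-p(t)\cdot v$ and a finite terminal cost.

Rockafellar's duality theorem [15, Theorem 1] yields the Euler–Lagrange inclusion for such a problem under two conditions:

- For each fixed $x$, the Lagrangian is majorized by an integrable function along some integrable $v(\cdot)$.
- The relative interior of the set of endpoint pairs of finite-cost arcs meets that of the domain of the endpoint cost, here $\{\xi\}\times\mathbb R^n$.

The first follows from (A1). So does the second, since under (A1) finite-cost arcs start from every point [18]. Thus $(\dot y_0,y_0+p)\in\partial L(\bar x,\dot{\bar x})$ a.e. for some absolutely continuous $y_0$, and $y=y_0+p$ satisfies (4). □

*Example* 2.4 (extended linear-quadratic control). The problems of Rockafellar [17] have piecewise linear-quadratic, hence semialgebraic, Hamiltonians. When the Hamiltonian is finite, (A1) holds; see [9, Theorem 2.2 and Example 3.2]. Theorem 2.2 then applies, whether or not $H$ is differentiable.

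*Example* 2.5 (regulator with control and state constraints). Consider

$$\text{minimize }\frac12\int_\tau^T(x\cdot Ex+u\cdot Ru)\,dt+g(x(T))\quad\text{s.t. }\dot x=Ax+Bu,\ u\in U,\ x\in C,\ x(\tau)=\xi.$$

Let $E$ and $R$ be symmetric positive semidefinite, $B$ injective, and $U$ nonempty, closed, convex, and semialgebraic. Assume (A3), the hypotheses of Proposition 2.3, and one of the following:

(i) $R$ is positive definite.

(ii) $U$ is bounded, and on any interval the only solution of $\dot x=Ax+Bu$, $Ex=0$, $Ru=0$ that vanishes at both endpoints is zero.

Then (A1) and (A2) hold. The difference of two solutions of a fixed-endpoint problem satisfies $Ex=0$ and $Ru=0$, so it vanishes. Consequently, an optimal control is analytic outside a closed countable set.

On each complementary interval, $c_i(x(\cdot))$ vanishes identically or has isolated zeros. Hence each state constraint has only countably many entry, exit, and touch times. Case (ii) includes Fuller's problem for chains of integrators of any length, with controls in a polytope or a ball of any dimension.

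## 3. Regularity of extremal arcs.

We call a set or mapping *definable* if it is globally subanalytic. This class contains semialgebraic sets, bounded subanalytic sets, and restrictions of analytic functions to compact balls. It is closed under Boolean operations and projections. In particular, $F$ is definable over every ball. We use the following facts; see [6, 7].

(D1) A definable set has a finite partition into analytic cells, compatible with any finitely many definable subsets, on which any finitely many definable functions are analytic. A $k$-cell is an analytic manifold definably homeomorphic to $\mathbb R^k$.

(D2) For nonempty definable $Z$, $\dim(\operatorname{cl}Z\setminus Z)<\dim Z$. A definable subset of a definable $k$-manifold has dimension $k$ exactly when it has relative interior.

(D3) A definable mapping with nonempty values has a definable selection.

Convexity enters through the quadratic form $Q(x,y)=x\cdot y$. The next lemma is a version of [14, Theorem 4].

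**LEMMA 3.1** (monotonicity). *Let $z=(x,y)$ be an extremal, and let $\bar z=(\bar x,\bar y)$ be a $C^1$ solution of $\dot{\bar z}\in F(\bar z)$. Then $q(t)=Q(z(t)-\bar z(t))$ is nondecreasing. If $q$ is constant on an open interval, then $(\dot x,\dot{\bar y})\in F(x,\bar y)$ a.e. on that interval.*

*Proof.* We have

$$dq=\big[(x-\bar x)\cdot(w-\dot{\bar y})+(\dot x-\dot{\bar x})\cdot(y-\bar y)\big]dt+(x-\bar x)\cdot d\nu.$$

The last term is nonnegative because $\bar x\in C$. By (3), $(w,y)\in\partial L_C(x,\dot x)$ and $(\dot{\bar y},\bar y)\in\partial L_C(\bar x,\dot{\bar x})$. The bracket therefore equals

$$\big[L_C(x,\dot x)+L_C^*(\dot{\bar y},\bar y)-x\cdot\dot{\bar y}-\dot x\cdot\bar y\big]+\big[L_C(\bar x,\dot{\bar x})+L_C^*(w,y)-\bar x\cdot w-\dot{\bar x}\cdot y\big].$$

Both terms are nonnegative. If $dq=0$, the first vanishes a.e., which means that $(\dot{\bar y},\bar y)\in\partial L_C(x,\dot x)$. □

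Let $X$ be a manifold. For $\mathcal R\subset X\times X$, write $\mathcal R(z)=\{z'\mid(z,z')\in\mathcal R\}$. Call $z_0\in X$ *displaceable* for $\mathcal R$ if there are a compact neighborhood $U$ of $z_0$, points $z_i\to z_0$ in $U$, and continuous maps $\psi_i:U\to X$ converging uniformly to the identity, such that

$$\psi_i\big(\{z_i\}\cup(\mathcal R(z_i)\cap U)\big)\subset\mathcal R(z_0)\quad\text{for all }i. \tag{5}$$

For example, every point of $\mathbb R$ is displaceable for the relation $z<z'$. Symmetric relations behave differently. The next two lemmas are proved in section 5.

**LEMMA 3.2** (symmetric relations). *Let $X$ be a $k$-cell, and let $\mathcal R\subset X\times X$ be definable, open, symmetric, and disjoint from the diagonal. Then the displaceable points lie in a definable set of dimension less than $k$.*

**LEMMA 3.3** (convex inclusions). *Let $\Gamma(t)\subset\mathbb R^{2n}$, $t\in(a,b)$, be a definable family of convex sets, and consider the inclusion $(x(t),\dot x(t))\in\Gamma(t)$ a.e. Either every solution on $(a,b)$ is analytic outside a finite set, or on some compact subinterval there is an infinite-dimensional set of solutions with common endpoints, one of which is nowhere analytic.*

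For $I\subset\{1,\dots,m\}$, let $P_I(x)$ be the orthogonal projection onto $\{\nabla c_l(x)\mid l\in I\}^\perp$, and put

$$\pi_I(x,y)=(x,P_I(x)y).$$

This map is analytic on the open set where these gradients are linearly independent. It will be used to discard a part of the measure $\nu$.

**LEMMA 3.4** (stratification). *Let $Z\subset C\times\mathbb R^n$ be compact and definable, with $\dim Z\le k$. There is a compact definable $Z'\subset Z$ with $\dim Z'<k$ such that each $z_0=(x_0,y_0)\in Z\setminus Z'$ has a neighborhood $X$ in $Z$ that is an analytic $k$-manifold, and the following hold.*

(a) *The point $z_0$ is displaceable for neither of the relations $Q(z-z')<0$ and $Q(z-z')>0$ on $X$.*

(b) *Whenever the gradients $\nabla c_l(x_0)$, $l\in I$, are independent, $\pi_I|_X$ has constant rank near $z_0$.*

(c) *Either $F(z_0)\cap T_{z_0}X=\emptyset$, or $X$ carries an analytic tangent vector field $V$ with $V(z)\in F(z)$ for all $z\in X$.*

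*Proof.* Partition $Z$ into analytic cells. Discard the cells of dimension less than $k$ and the frontiers of all cells. Near each remaining point, $Z$ coincides with a $k$-cell $X$.

By Lemma 3.2, (a) holds outside a definable subset of $X$ of smaller dimension. The same is true of (b), by (D2), since the rank is a definable function with finitely many values. The set of $z\in X$ with $F(z)\cap T_zX\ne\emptyset$ is definable. Discard its boundary in $X$, choose a definable selection of $F(z)\cap T_zX$ on its interior, and use (D1) to make the selection analytic outside a set of smaller dimension. Let $Z'$ be the closure of everything discarded. □

In the next two lemmas, $z_0$ and $X$ are as in Lemma 3.4, and $z$ is an extremal on $[a,b]$. We say that $z$ *returns to $X$ along $t_i$* if the times $t_i\in(a,b)$ converge strictly monotonically to some $t_0$, the limit of $z$ at $t_0$ from the corresponding side is $z_0$, and for each $i$ one of the points $z(t_i-)$, $z(t_i+)$ belongs to $X$. That point is denoted by $z_i$. Note that $z_i\to z_0$.

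**LEMMA 3.5** (transversal strata). *If $F(z_0)\cap T_{z_0}X=\emptyset$, then $z$ does not return to $X$ along any sequence.*

*Proof.* Suppose that it does. Write $\mathcal T=T_{z_0}X$, $\mathcal N=\{0\}\times N_C(x_0)$, and $h_i=|t_i-t_0|$. Let $\sigma$ be the sign of $t_i-t_0$.

We first estimate $z_i-z_0$. Let $x\in C$ be near $x_0$, and let $\sum\lambda_l\nabla c_l(x)$ be a unit normal at $x$, with $\lambda_l\ge0$ and only active constraints involved. These constraints are also active at $x_0$. Taking the product with $x-x^\circ$ gives $\sum\lambda_l|c_l(x^\circ)|\le|x-x^\circ|$, so the $\lambda_l$ are bounded. The normal thus lies within $O(|x-x_0|)$ of $N_C(x_0)$.

The $|\nu|$-measure of the interval between $t_0$ and $t_i$, with $t_0$ excluded, tends to zero. Integrating (4), and using upper semicontinuity of $F_0$ and convexity of $F_0(z_0)$, we obtain

$$\sigma(z_i-z_0)=h_if_i+n_i+o(h_i),\qquad f_i\in F_0(z_0),\quad n_i\in\mathcal N. \tag{6}$$

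The vectors $n_i$ may be much larger than $h_i$ and tangent to $X$, so we factor out such directions. The cone $\mathcal N$ is generated by $g_l=(0,\nabla c_l(x_0))$ with $l$ active. Let $J$ be the set of indices that have a positive coefficient in some nonnegative combination of the $g_l$ belonging to $\mathcal T$, and let $W=\operatorname{span}\{g_l\mid l\in J\}$. Adding such combinations gives $e=\sum_{l\in J}\lambda_lg_l\in\mathcal T$ with all $\lambda_l>0$. We claim that

$$F(z_0)\cap(\mathcal T+W)=\emptyset,\qquad\mathcal N\cap(\mathcal T+W)\subset W. \tag{7}$$

Indeed, for $w\in W$ and large $r$, the vector $re-w$ is a nonnegative combination of the $g_l$, $l\in J$. If $f\in F(z_0)$ and $f-w\in\mathcal T$, then $f+re-w\in F(z_0)\cap\mathcal T$, which is impossible. If $n=\sum\mu_lg_l$ with $\mu_l\ge0$ and $n-w\in\mathcal T$, then $n+re-w\in\mathcal T$, so $\mu_l=0$ for $l\notin J$. This proves (7).

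Choose $I\subset J$ indexing a basis of $W$. Put $\pi=\pi_I$ and $D=D\pi(z_0)$, so that $\ker D=W$. Since $\pi$ is linear in $y$ and $x(\cdot)$ is Lipschitz,

$$\pi(z_i)-\pi(z_0)=D(z_i-z_0)+O(h_i|z_i-z_0|)=D(z_i-z_0)+o(h_i).$$

Let $s_i=h_i+|Dn_i|$. The cone $D\mathcal N$ is finitely generated, hence closed. By (6), along a subsequence,

$$\sigma\,\frac{\pi(z_i)-\pi(z_0)}{s_i}\to D(\alpha f+n),\qquad f\in F_0(z_0),\quad n\in\mathcal N,\quad\alpha\ge0,\quad\alpha+|Dn|=1.$$

By Lemma 3.4(b) and the rank theorem, $\pi$ maps a neighborhood of $z_0$ in $X$ onto a manifold whose tangent space at $\pi(z_0)$ is $D\mathcal T$. The limit therefore lies in $D\mathcal T$, that is, $\alpha f+n\in\mathcal T+W$.

If $\alpha>0$, the vector $f+n/\alpha$ contradicts the first part of (7). If $\alpha=0$, the second part gives $Dn=0$, contradicting $|Dn|=1$. □

**LEMMA 3.6** (invariant strata). *Suppose that case* (b) *of Theorem 2.2 does not occur, and that $X$ carries a field $V$ as in Lemma 3.4*(c)*. If $z$ returns to $X$ along $t_i$, then for some $i$ the arc $x$ has only finitely many singular times between $t_0$ and $t_i$.*

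*Proof.* Let $\Phi_t$ be the local flow of $V$. On a small compact neighborhood $U$ of $z_0$ in $X$, the maps $\psi_i=\Phi_{t_0-t_i}$ are defined for large $i$ and converge uniformly to the identity.

Suppose that $t_i>t_0$. For $\zeta\in U$, apply Lemma 3.1 with $\bar z(t)=\Phi_{t-t_i}(\zeta)$. This gives

$$Q(z_0-\psi_i(\zeta))\le Q(z_i-\zeta). \tag{8}$$

Let $\mathcal R$ be the relation $Q(z-z')<0$. By (8), $\psi_i$ maps $\mathcal R(z_i)\cap U$ into $\mathcal R(z_0)$, and $Q(z_0-\psi_i(z_i))\le0$. If the last inequality were strict for all large $i$, then (5) would hold and $z_0$ would be displaceable. Hence

$$Q(z_0-\psi_i(z_i))=0\quad\text{for some large }i.$$

If $t_i<t_0$, inequality (8) is reversed, and the relation $Q(z-z')>0$ leads to the same conclusion.

Fix this $i$ and let $(\bar x,\bar y)(t)=\Phi_{t-t_i}(z_i)$. The monotone function $q$ of Lemma 3.1 then vanishes on the open interval between $t_0$ and $t_i$. On this interval $x$ solves the inclusion $(x,\dot x)\in\Gamma(t)$, where

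$$\Gamma(t)=\{(x',v)\mid|x'|\le r,\ (v,\dot{\bar y}(t))\in F(x',\bar y(t))\}$$

and $r=\max|x(\cdot)|$. These sets are convex by (3). They form a definable family, because $\bar y$ is analytic on a neighborhood of the closed interval.

Every solution of this inclusion forms an extremal with $\bar y$, by a measurable choice of $w$ in (4), and so solves its fixed-endpoint problem. The second alternative of Lemma 3.3 would thus give case (b) of Theorem 2.2. The first alternative must hold. □

*Proof* (Theorem 2.2). The two cases are clearly exclusive. Assume that (b) fails, and let $z=(x,y)$ be an extremal on $[a,b]$.

Let $Z_{2n}$ be the intersection of $C\times\mathbb R^n$ with a closed ball whose interior contains the closure of the range of $z$. Choose a compact definable $Z_{2n-1}\subset Z_{2n}$, of dimension less than $2n$, that contains the boundary of $Z_{2n}$ and all points of $Z_{2n}$ at which $H$ is not analytic. Lemma 3.4, with $Z_{k-1}=Z_k'$, produces compact definable sets

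$$Z_{2n-1}\supset Z_{2n-2}\supset\dots\supset Z_0\supset Z_{-1}=\emptyset,\qquad\dim Z_k\le k.$$

We claim that, for $0\le j\le2n$,

$$t\in\Sigma^{(j)}\quad\Longrightarrow\quad\text{a one-sided limit of $z$ at $t$ belongs to }Z_{2n-1-j}. \tag{9}$$

Let $t\in(a,b)$, and suppose that neither one-sided limit belongs to $Z_{2n-1}$. Then $x(t)\in\operatorname{int}C$, so $\nu$ vanishes near $t$, and $z$ solves an analytic differential equation there. This proves (9) for $j=0$.

Assume (9) for some $j<2n$. Put $k=2n-1-j$, and let $t_0\in\Sigma^{(j+1)}$. Choose $t_i\in\Sigma^{(j)}\cap(a,b)\subset\Sigma$ converging strictly monotonically to $t_0$, with one-sided limits $z_i\in Z_k$. The points $z_i$ converge to a one-sided limit $z_0$ of $z$ at $t_0$, and $z_0\in Z_k$.

If $z_0\notin Z_{k-1}$, then $z$ returns, along a tail of the sequence $t_i$, to the manifold $X$ of Lemma 3.4. Lemma 3.5 excludes the first case of Lemma 3.4(c). Lemma 3.6 excludes the second, since all the $t_i$ are singular. Thus $z_0\in Z_{k-1}$, and (9) holds for $j+1$.

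For $j=2n$ we obtain $\Sigma^{(2n)}=\emptyset$. Each set $\Sigma^{(j)}\setminus\Sigma^{(j+1)}$ is discrete, so $\operatorname{cl}\Sigma$ is countable. □

## 4. Accumulation of arbitrary order.

We now couple copies of Fuller's problem so that every oscillation of one copy makes the next one chatter. Fix $k\ge1$. For $\delta\in(0,1/4]$, put $\beta=(1+\delta)/2$ and $\epsilon=\delta/6$, and consider

$$\begin{aligned}&\text{minimize }\ \frac12\int_0^{6\pi}\sum_{j=0}^k\epsilon^je_j(t)^2\,dt+g(x(6\pi))\\&\text{s.t. }\ \ddot a=-a,\quad\ddot e_0=u_0-a,\quad\ddot e_j=u_j-\beta(1-u_{j-1})\ \ (1\le j\le k),\quad|u_j|\le1\ \ (0\le j\le k).\end{aligned} \tag{10}$$

The state is $x=(a,\dot a,e,\dot e)\in\mathbb R^{2k+4}$. Assumption 2.1 holds, with $m=0$ and a piecewise linear-quadratic Hamiltonian. The initial state determines $a$, and the cost is strictly convex in $e$. Optimal arcs are therefore unique, also with fixed endpoints, and case (a) of Theorem 2.2 applies.

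**THEOREM 4.1** (iterated chattering). *For every $k\ge1$ there are $\delta$, an initial state, and a linear function $g$ such that the unique optimal arc of* (10) *has $\Sigma^{(k)}\ne\emptyset$.*

The switching functions of (10) will satisfy a perturbed Fuller inclusion

$$\phi''''=b-u,\qquad u\in\operatorname{Sign}\phi, \tag{11}$$

where $b$ is bounded and measurable and $\operatorname{Sign}0=[-1,1]$. The scaling $\phi\mapsto r^{-4}\phi(t_0+r\,\cdot)$ preserves (11) and the bounds on $b$, as does time reversal. The classical function $M=\phi'\phi''-\phi\phi'''$ satisfies

$$M'=(\phi'')^2+|\phi|-b\phi=2\big((\phi')^2\big)''-\tfrac12(\phi^2)''''. \tag{12}$$

The next two lemmas use (12) in the manner of energy proofs of compact support; compare Bernis [2].

**LEMMA 4.2** (small solutions). *Let $\phi_i$ solve* (11) *with $b=b_i$ on an open interval. Suppose that $\lambda_i\downarrow0$, that the functions $\psi_i=\phi_i/\lambda_i$ are locally uniformly bounded, that $\|b_i\|_\infty\le1+o(\lambda_i)$, and that $b_i\to b$ in the weak-star topology. If $|b|\le1/2$ a.e. on two disjoint open subintervals, then $\psi_i\to0$ uniformly on the closed interval between them.*

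*Proof.* For a test function $\chi\ge0$, (12) gives

$$\int\chi(\psi_i'')^2+\frac1{\lambda_i}\int\chi\,(|\psi_i|-b_i\psi_i)=\int\Big(2\chi''(\psi_i')^2-\tfrac12\chi''''\psi_i^2\Big). \tag{13}$$

The second term on the left is at least $-o(1)$. Take $\chi=\zeta^4$ with $\zeta$ a test function, so that $|\chi''|\le K\zeta^2$ for a constant $K$. Integration by parts gives

$$\int\zeta^2(\psi_i')^2\le K'\Big(\int\zeta^4(\psi_i'')^2\Big)^{1/2}+K'.$$

Hence $\psi_i$ is bounded in $H^2_{\rm loc}$. Let $\psi$ be the $C^1_{\rm loc}$ limit of any convergent subsequence.

Multiplying (13) by $\lambda_i$ and passing to the limit shows that $|\psi|=b\psi$ a.e. So $\psi$ vanishes on both subintervals. Now choose $\chi$ equal to $1$ on a neighborhood of the closed interval between them, with $\chi'$ supported in the two subintervals. The right side of (13) tends to zero. Thus $\psi$ is affine on that neighborhood, and therefore zero on it. □

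**LEMMA 4.3** (vanishing and chattering). *There are constants $\eta_0,\kappa>0$ such that the following hold for every solution of* (11) *on a bounded open interval $J$ on which $|b|\le1/2$.*

(a) *If $|\phi|\le\eta_0|J|^4$ on $J$, then $\phi$ vanishes near the midpoint of $J$.*

(b) *If $\phi$ vanishes on a subinterval but not on all of $J$, then there is $t_*\in J$ at which $\phi,\phi',\phi'',\phi'''$ vanish, and a monotone sequence of consecutive simple zeros $s_i\to t_*$ with $|s_i-t_*|\le\kappa|s_i-s_{i+1}|$.*

*Proof.* (a) By Lemma 4.2 there is $\eta_1>0$ such that, for solutions on $(-1,1)$, the bound $|\phi|\le\eta_1$ implies $|\phi|\le\eta_1/256$ on $[-3/4,3/4]$. For $|t|\le1/2$, the rescaling of $\phi$ about $t$ with $r=1/4$ is then again bounded by $\eta_1$. Iteration gives $\phi(t)=0$. Take $\eta_0=\eta_1/16$.

(b) After a translation and possibly a reversal of time, $\phi$ vanishes on an interval ending at $t_*=0\in J$, but on no interval $(0,r)$. By (a), $\max_{[0,r]}|\phi|>\eta_1r^4$ for small $r$. Also $|\phi^{(l)}(t)|\le2t^{4-l}$ for $t\ge0$ and $l\le3$. Consequently,

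$$M(r)\ge\frac12\int_0^r|\phi|\ge cr^5$$

with an absolute constant $c>0$.

At a small positive zero $s$ we have $M(s)=\phi'(s)\phi''(s)$, so $|\phi'(s)|\ge cs^3/2$. The zero is thus simple, and by Rolle's theorem the preceding zero is at distance at least $cs/4$. Finally, zeros do accumulate at $0$. Otherwise $\phi$ would have one strict sign on some $(0,r)$ and $\phi''''$ the opposite sign, which is incompatible with zero initial data. □

*Proof* (Theorem 4.1). We construct a periodic trajectory, compare its successive switching functions, and then argue by induction.

*Step 1: a periodic trajectory.* Let $a(t)=\Lambda\cos t$, with $\Lambda$ a large absolute constant. Denote the right sides of the equations for $\ddot e_j$ by $f_j(u)$. For a $2\pi$-periodic $f$, let $Gf$ be the periodic function of mean zero whose second derivative is $f$ minus its mean. The operator $G$ is self-adjoint on $L^2(0,2\pi)$.

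Minimize $\frac12\sum_j\epsilon^j\|Gf_j(u)\|_2^2$ over periodic controls with $|u_j|\le1$ for which each $f_j(u)$ has mean zero. The constant controls $u_0=0$, $u_j=\beta(1-u_{j-1})$ are feasible and lie in $(-1,1)$. Varying them, we see that the attainable vectors of means fill a neighborhood of zero. So a minimizer exists by weak compactness, and the mean constraints have Lagrange multipliers.

With $e_j=Gf_j(u)$, the multiplier rule gives periodic functions $p_j$, equal to $-Ge_j$ up to constants, such that

$$\ddot p_j=-e_j,\qquad u_j\in\operatorname{Sign}\phi_j,\qquad\phi_j=p_j+\epsilon\beta p_{j+1},\qquad p_{k+1}=0.$$

These are the conditions (4) for (10), with adjoint variables $-\epsilon^j\dot p_j$ for $e_j$ and $\epsilon^jp_j$ for $\dot e_j$. The adjoint variables for $(a,\dot a)$ are obtained by solving a linear equation. Call the resulting extremal $(x,y)$. Then $x$ is optimal in (10) for the initial state $x(0)$ and $g(x')=-y(6\pi)\cdot x'$.

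Each $\phi_j$ solves (11) with $u=u_j$ and $b=b_j$, where

$$|b_0-a|\le\delta/2,\qquad|b_j-\beta(1-u_{j-1})|\le\delta/2\quad(j\ge1). \tag{14}$$

For $j\ge1$ it follows that $-\delta\le b_j\le1+2\delta$, that $|\phi_j''''|\le3$, and that

$$|b_j|\le\delta/2\ \text{ where }\phi_{j-1}>0,\qquad\phi_j''''\ge\delta/2\ \text{ where }\phi_{j-1}<0. \tag{15}$$

*Step 2: the first two switching functions.* The periodic function $\phi_0-\Lambda\cos t$ has fourth derivative bounded by $2$. It thus differs from its mean $\gamma$ by at most an absolute constant in the $C^1$ norm. Since $u_0$ has mean zero, $\phi_0$ cannot have one strict sign on more than half of a period. For large $\Lambda$ this forces $|\gamma|\le\Lambda/2$. Then $\phi_0$ has exactly two zeros per period, both simple, and its intervals of constant sign have length $\pi$.

Let $\mu=\max|\phi_1|$. Integrating (12) over a period and using (15), we get

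$$\int_0^{2\pi}(\phi_1'')^2+\frac12\int_{\{\phi_0>0\}\cap[0,2\pi]}|\phi_1|\le4\pi\delta\mu.$$

Hence $\min|\phi_1|\le8\delta\mu$, and the oscillation of $\phi_1$ is $O(\sqrt{\delta\mu})$. It follows that

$$\max|\phi_1|=O(\delta)\quad\text{as }\delta\to0. \tag{16}$$

*Step 3: comparison of successive levels.* Define the periodic, $1$-Lipschitz functions

$$\rho_j(t)=\max_s\big(|\phi_j(s)|^{1/4}-|s-t|\big)\ge0.$$

Put $\delta=\eta^5$. We claim that for all small $\eta$,

$$|\phi_{j+1}|^{1/4}\le\eta\rho_j\ \text{ on }\mathbb R,\qquad1\le j<k. \tag{17}$$

Suppose that this fails for some $j$ along a sequence $\eta\to0$. Take a maximum point $\hat t$ of $|\phi_{j+1}|^{1/4}-\eta\rho_j$, and define $r$ by $\eta r=|\phi_{j+1}(\hat t)|^{1/4}$. Then $r>\rho_j(\hat t)$. After rescaling about $\hat t$ by $r$,

$$|\phi_j(s)|\le(1+|s|)^4,\qquad|\phi_{j+1}(s)|\le\eta^4(1+|s|)^4,\qquad|\phi_{j+1}(0)|=\eta^4. \tag{18}$$

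Along a subsequence, $\phi_j\to\phi$ in $C^3_{\rm loc}$, while $u_j\to u$ and $b_j\to b$ in the weak-star topology. The limit solves (11) with $b\ge0$. By (14), $b_{j+1}\to(1-u)/2$.

Each of the half-lines $s>0$ and $s<0$ contains an interval on which $u\ge0$ a.e. This is clear if $\phi$ is positive somewhere on the half-line. Suppose instead that $\phi\le0$ there. Its zero set then has positive measure, since otherwise $\phi''''\ge1$ a.e. and $\phi$ would tend to $+\infty$. Take two accumulation points of the zero set. At both, $\phi=\phi'=0$ and so $M=0$. Between them $M'\ge|\phi|$. Thus $\phi=0$ and $u=b\ge0$ between them.

Lemma 4.2 now applies to $\phi_{j+1}$, with $\lambda=\eta^4$. It gives $\phi_{j+1}(0)/\eta^4\to0$, contradicting (18). This proves (17).

*Step 4: induction.* Call three adjacent open intervals $J_-,J_0,J_+$ a *$j$-pattern* if $\phi_j$ is positive on $J_\pm$ and negative on $J_0$, and if, when $j<k$,

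$$|\phi_{j+1}|\le\eta_0|J_\pm|^4\quad\text{on }J_\pm.$$

Fix $\eta$ so small that (17) holds, $(\eta\kappa)^4\le\eta_0$, and $\max|\phi_1|\le\eta_0$. The last requirement can be met by (16). By Step 2, $(0,6\pi)$ contains a $0$-pattern.

Consider a $j$-pattern with $j<k$. By (15) and Lemma 4.3(a), $\phi_{j+1}$ vanishes near the midpoints of $J_\pm$. By (15), $\phi_{j+1}'''$ is strictly increasing on $J_0$, so $\phi_{j+1}$ cannot vanish identically on both $J_-$ and $J_+$. Lemma 4.3(b) gives $t_*$ and $s_i$ in one of these intervals.

Taylor's formula at $t_*$ gives $|\phi_{j+1}(s)|\le|s-t_*|^4$ on $\mathbb R$, so $\rho_{j+1}(t)\le|t-t_*|$. If $j+1<k$, then (17) yields

$$|\phi_{j+2}|\le(\eta\kappa)^4|s_i-s_{i+1}|^4\le\eta_0|s_i-s_{i+1}|^4$$

between $s_i$ and $s_{i+1}$. Thus infinitely many disjoint $(j+1)$-patterns accumulate at $t_*$.

Within a $k$-pattern the control $u_k$ jumps. Since $u$ is an affine function of $(x,\dot x)$, this gives a singular time. By downward induction, the interval spanned by any $j$-pattern in $(0,6\pi)$ meets $\Sigma^{(k-j)}$. Taking $j=0$ completes the proof. □

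## 5. Subanalytic geometry tools.

We use Hardt's triviality theorem [10] in its definable form [6, Chapter 9]. Let $f:Y\to A$ be continuous and definable, and let $Y_1\subset Y$ be definable. Then $A$ has a finite definable partition such that over each part $A'$ there is a homeomorphism $A'\times S\to f^{-1}(A')$, commuting with the projections to $A'$, which carries $A'\times S_1$ onto $Y_1\cap f^{-1}(A')$ for some $S_1\subset S$.

*Proof* (Lemma 3.2). If $k=0$, the relation is empty and (5) is impossible. Otherwise, since displaceability is invariant under homeomorphisms, we may take $X=\mathbb R^k$.

Apply the triviality theorem to the map $(z,z')\mapsto(z,|z'-z|)$, defined off the diagonal, and to the subset $\mathcal R$. Refine the partition of $\mathbb R^k\times(0,\infty)$ to a cylindrical cell decomposition. Over each open cell of $\mathbb R^k$, the lowest cell has the form $0<r<\epsilon(z)$, with $\epsilon(\cdot)$ continuous and positive, or identically $+\infty$.

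Hence every $z_0$ outside a definable set of dimension less than $k$ has the following property. For all small $\epsilon>0$, with $B$ the open ball of radius $\epsilon$ about $z_0$, there is a homeomorphism

$$B\times(0,\epsilon)\times S_1\to\{(z,z')\in\mathcal R\mid z\in B,\ |z'-z|<\epsilon\},\qquad(z,r,s)\mapsto(z,\vartheta(z,r,s)), \tag{19}$$

with $|\vartheta(z,r,s)-z|=r$. Setting $\vartheta(z,0,s)=z$ extends $\vartheta$ continuously to $r=0$.

Suppose that such a point $z_0$ is displaceable, and take $\epsilon$ so small that $B\subset U$. We first show that $S_1$ is nonempty and that every continuous map of a sphere into $S_1$ is null-homotopic.

The open set $O=\mathcal R(z_0)\cap B$ is homeomorphic to $(0,\epsilon)\times S_1$. For large $i$ it contains $\psi_i(z_i)$, so $S_1\ne\emptyset$. Let $\gamma:\mathbb S^l\to S_1$ be continuous, with $l\ge0$. By (5), for large $i$ the map

$$(r,\omega)\mapsto\psi_i\big(\vartheta(z_i,r,\gamma(\omega))\big),\qquad0\le r\le\epsilon/2,\quad\omega\in\mathbb S^l,$$

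takes its values in $O$. It is constant at $r=0$. At $r=\epsilon/2$ it converges uniformly, as $i\to\infty$, to $\vartheta(z_0,\epsilon/2,\gamma(\cdot))$. The latter map has compact image in the open set $O$, so for large $i$ the two are joined in $O$ by a linear homotopy. Thus $\vartheta(z_0,\epsilon/2,\gamma(\cdot))$ is null-homotopic in $O$. Projecting to $S_1$ shows that $\gamma$ is null-homotopic.

We now use symmetry. For $0<r\le\epsilon$, put

$$O_r=\{(z,z')\in\mathcal R\mid|z-z_0|<r,\ |z'-z|<r\}.$$

By (19), $O_r$ is homeomorphic to the product of a convex set and $S_1$. So it is nonempty, and every continuous map of a sphere into it extends to the ball. The interchange $\iota(z,z')=(z',z)$ maps $O_r$ into $O_{2r}$ when $2r\le\epsilon$.

Call a continuous map $h:\mathbb S^l\to\mathcal R$ *equivariant* if $h(-\omega)=\iota(h(\omega))$. A point of $O_r$ and its interchange define an equivariant map $\mathbb S^0\to O_{2r}$. Given an equivariant map $\mathbb S^l\to O_{r'}$ with $2r'\le\epsilon$, extend it within $O_{r'}$ to the upper hemisphere of $\mathbb S^{l+1}$, and then by equivariance to the lower one. The result is an equivariant map $\mathbb S^{l+1}\to O_{2r'}$.

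Starting with $r=2^{-k-1}\epsilon$, we arrive at an equivariant map $\mathbb S^k\to\mathcal R$. Its composition with $(z,z')\mapsto z'-z$ is a continuous odd map $\mathbb S^k\to\mathbb R^k\setminus\{0\}$. This contradicts the Borsuk–Ulam theorem. □

The remaining proof applies the usual reduction of a linear differential-algebraic equation to the affine hull of $\Gamma(t)$.

*Proof* (Lemma 3.3). We may cut $(a,b)$ at finitely many points whenever convenient. By (D1), the definable functions of $t$ below may then be taken analytic, and the dimensions constant. We use induction on $\dim\Gamma(t)$, the case of empty sets being trivial.

Let $\mathcal A(t)$ be the affine hull of $\Gamma(t)$. Write its projection on the first factor as

$$\mathcal D(t)=\{x\mid P(t)x=p(t)\},$$

where $P(t)$ is the orthogonal projection onto the normal space of $\mathcal D(t)$. Every solution lies in $\mathcal D(t)$ for all $t$, by continuity. Hence $(x,v)=(x(t),\dot x(t))$ satisfies, for almost all $t$,

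$$\dot P(t)x+P(t)v=\dot p(t). \tag{20}$$

On an interval where (20) does not hold on all of $\mathcal A(t)$, intersect $\Gamma(t)$ with the affine set (20). This lowers the dimension without changing the solutions, and the induction hypothesis applies. We may therefore assume that (20) holds on $\mathcal A(t)$. Write

$$\mathcal A(t)=\{(x,\ A(t)x+d(t)+s)\mid x\in\mathcal D(t),\ s\in S(t)\},$$

with analytic $A$ and $d$, and an analytic family of subspaces $S(t)$. If $S(t)=\{0\}$, every solution satisfies a linear differential equation with analytic coefficients, and is analytic.

Suppose that $S(t)\ne\{0\}$. The graph of $\Gamma$ has full dimension in the graph of $\mathcal A$, which is a manifold. By (D2), it has a relative interior point $(t_*,x_*,v_*)$. Near $t_*$ choose analytic $s(t),e(t)\in S(t)$ with $e(t)\ne0$ and $v_*=A(t_*)x_*+d(t_*)+s(t_*)$. For a continuous scalar function $u$, let $x_u$ solve

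$$\dot x=A(t)x+d(t)+s(t)+u(t)e(t),\qquad x(t_*)=x_*.$$

Since (20) holds on $\mathcal A(t)$, the function $Px_u-p$ solves a homogeneous linear equation with zero initial value. Thus $(x_u,\dot x_u)\in\mathcal A(t)$. For small $h>0$ and $\|u\|_\infty\le h$, it follows that $(x_u,\dot x_u)\in\Gamma(t)$ on $[t_*,t_*+h]$.

The map $u\mapsto x_u$ is affine and injective, and the requirement $x_u(t_*+h)=x_0(t_*+h)$ imposes at most $n$ linear conditions on $u$. This gives an infinite-dimensional set of solutions with common endpoints.

Polynomials are dense among continuous functions, so both have the same image under these finitely many linear functionals. The conditions can therefore be met by a small multiple of a nowhere differentiable continuous function corrected by a polynomial. For this $u$, the arc $x_u$ is nowhere analytic. □
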